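# DOUBLY EXPONENTIAL TRAJECTORIES OF GENERALIZED PROXIMAL POINT ALGORITHMS WITH A FIXED REGULARIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the exact proximal point algorithm on convex functions of $n$ variables, with a fixed separable regularization $\sum_i\phi(x_i-y_i)$ whose kernel $\phi$ is even and vanishes only at zero. For every convex nonquadratic kernel, the length of a trajectory can be $2^{2^{n-O(\sqrt n)}}$ times its diameter, and the distance to the minimizer can grow by a factor $2^{2^{2^{n-O(\sqrt n)}}}$. The leading term $n$ is optimal in both exponents. For the $\ell_1$ regularization and the nonconvex logarithmic regularization of Chrétien and Hero, the lower bounds hold with $n-O(\log n)$. The examples satisfy the convergence hypotheses of these authors, and use nonincreasing relaxation parameters chosen together with the objective. For powers greater than one of the $\ell_p$ norms, $p\ne2$, a constant parameter suffices.

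**Key words.** proximal point, nonquadratic regularization, trajectory length, lower bounds

**AMS subject classifications.** 90C25, 65K05, 52A41

## 1. Introduction.

Consider the minimization of a convex function $f$ on $\mathbb R^n$ by the *generalized proximal point* algorithm
$$x^{k+1}\in\operatorname{argmin}_{y\in\mathbb R^n}\{f(y)+\lambda_k\Psi(x^k,y)\},\qquad \lambda_k>0. \tag{1.1}$$
For the Moreau–Yosida regularization $\Psi_1(x,y)=\frac12|x-y|^2$, two estimates hold whatever $f$, its minimizer $x^*$ and the parameters $\lambda_k$ may be:
$$\sum_k|x^{k+1}-x^k|\le n^{O(n)}\operatorname{diam}\{x^k\},\qquad |x^k-x^*|\le|x^1-x^*|. \tag{1.2}$$
The first follows from the bound of Manselli and Pucci for steepest descent curves [7]; see also [4]. The second is classical [12].

Chrétien and Hero [3] analyze (1.1) for regularizations that need be neither quadratic, smooth nor convex. Under a condition called *subdifferential domination*, they show that accumulation points are stationary [3, Theorem 3.6], and that the sequence converges when $f$ is also strictly convex [3, Corollary 3.8]. These results are qualitative. We ask how much of (1.2) can be added to them.

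For separable regularizations $\Psi(x,y)=\sum_i\phi(x_i-y_i)$ with $\phi$ even, convex and vanishing only at zero, the answer is a dichotomy. Either $\phi$ is quadratic, or the best constants in the two estimates (1.2) are
$$2^{2^{\,n+O(\sqrt n)}}\qquad\text{and}\qquad 2^{2^{2^{\,n+O(\sqrt n)}}}. \tag{1.3}$$
The error terms may have either sign, and their constants depend on $\phi$. The lower bounds persist for strongly convex objectives under subdifferential domination, with suitably chosen nonincreasing $\lambda_k$.

EXAMPLE 1 (Nonsmooth regularizations). The experiments of [3, section 5] compare $\Psi_1$ with
$$\Psi_2(x,y)=\sum_i|x_i-y_i|,\qquad \Psi_3(x,y)=\sum_i\log(1+|x_i-y_i|),$$
and find them competitive on a problem in two variables. For both, we obtain the lower bounds in (1.3) with top exponent $n-O(\log n)$. Here the parameters must vary. Indeed $\Psi_2$ and $\Psi_3$ are distances, so with constant $\lambda_k$ the triangle inequality makes $x^2$ a fixed point.

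EXAMPLE 2 (Powers of norms). For $\Psi(x,y)=\|x-y\|_p^q$ with $q>1$ and $p\in[1,\infty]\setminus\{2\}$, we obtain (1.3) with any prescribed constant relaxation parameter.

Several failures of Euclidean behavior are known. Gradient flows of convex functions in normed spaces need not contract [9, 10], anisotropic projections need not be nonexpansive [6], and a ball-constrained step in a general norm can move away from the solution set [11]. Self-contracted curves have finite length in every finite-dimensional norm when bounded [13], but (1.1) need not generate such curves. The closest construction that we know is due to Daniilidis, Deville and Durand-Cartagena [5]. They use helices to build bounded curves of infinite length under a cone condition that does not involve a convex objective.

The difficulty in our setting is that a fixed regularization leaves no freedom: the step is tied to a subgradient of $f$ by the optimality condition. Our main tool, Proposition 3.5, recovers this freedom. At the cost of $O(\sqrt n)$ dimensions, any convex nonquadratic kernel can imitate arbitrary steps that make an angle of cosine at least $1/50$ with the negative subgradient. Each further dimension then essentially squares this cosine.

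Some ingredients have well known antecedents. Adding fast small oscillations to a curve goes back to Nash [8]. Lemma 3.4 combines a discrete form of the helix of [5, Lemma 4.4] with a superposition of scales as in Assouad's embedding [1]. Building an objective from nested convex sets is a standard source of counterexamples; see [2].

Section 2 reduces the problem to the construction of certain polygons. Section 3 proves the lower bounds, which are the contribution of this paper. Section 4 gives upper bounds, in order to show that the exponents are right.

We write $|\cdot|$ for the Euclidean norm and $P_E$ for the orthogonal projection on a subspace $E$. The convex subdifferential is $\partial$, and $\phi^*$ is the conjugate of $\phi$. Lengths, distances and diameters are Euclidean unless otherwise stated.

## 2. Generalized proximal trajectories.

**Assumptions 1** (Objective function). The function $f:\mathbb R^n\to\mathbb R$ is convex and has bounded level sets.

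**Assumptions 2** (Regularization function). We have $\Psi(x,y)=\psi(x-y)$ with $\psi(v)=\sum_i\phi(v_i)$. The kernel $\phi:\mathbb R\to[0,\infty)$ is even, vanishes only at $0$, and satisfies at least one of the following conditions.

(i) (Convexity) $\phi$ is convex.

(ii) (Corner) The restriction of $\phi$ to $[0,\infty)$ is $C^1$ with positive derivative, including at $0$.

The kernel is *quadratic* if $\phi(t)=ct^2$. Both $\Psi_2$ and $\Psi_3$ satisfy (ii).

**Definition 2.1.** An instance $(f,(\lambda_k),x^1)$ of (1.1) is *regular* if:

(a) $f$ satisfies Assumptions 1 and has a unique minimizer $x^*\neq x^1$;

(b) each iterate is uniquely determined, and $x^k=x^*$ for large $k$;

(c) $(\lambda_k)$ is nonincreasing and eventually equal to some $\lambda^+>0$;

(d) $x^*$ is the only fixed point of (1.1) with parameter $\lambda^+$, and $f$ subdifferentially dominates $\lambda^+\Psi(x^*,\cdot)$ at $x^*$.

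Domination means that, in every nonzero direction, the Clarke derivative of $f$ exceeds that of $\lambda^+\Psi(x^*,\cdot)$ in absolute value. Regular instances satisfy the hypotheses of [3, Theorem 3.6].

Condition (d) holds as soon as, for some $s>0$,
$$f\ge f(x^*)+s|\cdot-x^*|\quad\text{and}\quad\lambda^+\psi\text{ has a Lipschitz constant less than }s\text{ near }0. \tag{2.1}$$
Indeed, $f$ then increases at rate at least $s$ from $x^*$. By convexity, it decreases at rate at least $s$ from any other point toward $x^*$.

We shall build trajectories backward in time.

**Definition 2.2.** A *rule* on a Euclidean space is a set $\mathcal R$ of pairs $(g,v)$ with $\langle g,v\rangle>0$, stable under multiplication of $g$ by positive numbers. We also require a compact convex set $U$, with $0$ in its interior, such that $\mathcal R$ contains $(g,v)$ whenever $g\ne0$ is an outer normal to $U$ at $v$.

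An *$\mathcal R$-chain* is a sequence of points $y_0,y_1,\dots$ with *normals* $g_1,g_2,\dots$ such that
$$(g_j,y_j-y_{j-1})\in\mathcal R,\qquad \langle g_j,y_{j-1}-y_i\rangle>0\quad\text{for all }i<j-1 .$$
Chains are finite, with at least one step, unless otherwise stated. The *polygon* of a chain joins its points in order.

Two families of rules will be used. For a convex kernel $\phi$ and for $K\ge1$, put
$$\mathcal R_\phi=\{(tg,v):t>0,\ g\in\partial\psi(v),\ \langle g,v\rangle>0\},$$
$$\mathcal A(K)=\{(g,v):0<|g||v|\le K\langle g,v\rangle\}.$$
Here $U$ is respectively $\{\psi\le1\}$ and the unit ball. We set $\phi_p(t)=|t|^p$ for $1\le p<\infty$. We also define $\mathcal R_{\phi_\infty}$ by the same formula, where $\phi_\infty$ is $0$ on $[-1,1]$ and $+\infty$ elsewhere.

For every chain there is $\eta\in(0,1]$ such that
$$\langle g_j,b-y\rangle\ge\eta|b-y|\quad\text{for } b\in[y_{j-1},y_j],\ y\in\operatorname{conv}\{y_0,\dots,y_{j-1},b\}. \tag{2.2}$$
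This holds because $b-y$ is a nonnegative combination of $y_j-y_{j-1}$ and the vectors $y_{j-1}-y_i$, $i<j-1$. These are finitely many vectors, each with positive product with $g_j$.

**LEMMA 2.3.** *Under Assumptions 2, consider an $\mathcal R_\phi$-chain in case (i), or an $\mathcal R_{\phi_1}$-chain in case (ii). Its polygon, traversed backward, is the polygon of the iterates of a regular instance with strongly convex objective.*

*Proof.* We first find points $x^1,\dots,x^{N+1}=x^*$ tracing the polygon backward, and $\eta'>0$, such that
$$\Psi(x^k,y)\ge\Psi(x^k,x^{k+1})+\eta'|y-x^{k+1}|\quad\text{on } H_k:=\operatorname{conv}\{x^{k+1},\dots,x^{N+1}\}. \tag{2.3}$$
In case (i), take the points of the chain and scale the normals so that $g_j\in\partial\psi(y_j-y_{j-1})$. The subgradient inequality and (2.2) give (2.3).

In case (ii), we may assume $\phi'(0+)=1$ and $g_j\in\partial\|\cdot\|_1(y_j-y_{j-1})$. Choose $r>0$ such that $\psi-\|\cdot\|_1$ is $\eta/2$-Lipschitz on the ball of radius $2r$, and let $c=\inf_{|v|\ge r/2}\psi(v)>0$. Subdivide the polygon into steps $v$ with $|v|\le r/2$ and $\psi(v)\le c/2$. Let $y\in H_k$. If $|y-x^{k+1}|\le r$, then (2.2) and the subgradient inequality for $\|\cdot\|_1$ give (2.3) with constant $\eta/2$. Otherwise $\Psi(x^k,y)-\Psi(x^k,x^{k+1})\ge c/2$. Since $H_k$ is bounded, (2.3) follows.

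Now, for small $\rho>0$, put
$$f(y)=\sum_{i=1}^N\rho^{2i}\operatorname{dist}(y,H_i)+\rho^{2N+2}|y-x^*|^2,\qquad\lambda_k=\rho^{2\min(k,N)+1}.$$
Since $\Psi$ is nonnegative and locally Lipschitz, there is $L$ such that $\Psi(x^k,y)\ge\Psi(x^k,\bar y)-L|y-\bar y|$ for all $k\le N$, $\bar y\in H_k$ and $y\in\mathbb R^n$.

Let $\bar y$ be the projection of $y$ on $H_k$. Replacing $y$ by $\bar y$ increases no term of $f$, and lowers the $k$th term by $\rho^{2k}|y-\bar y|$. Hence, if $\rho L<1$, the $k$th subproblem has all its solutions in $H_k$. On $H_k$, the function $f$ is $O(\rho^{2k+2})$-Lipschitz. By (2.3), the only solution is therefore $x^{k+1}$ when $\rho$ is small. Finally, (2.1) holds with $s=\rho^{2N}$ for small $\rho$. □

**LEMMA 2.4.** *Let $\Psi(x,y)=\|x-y\|_p^q$ with $1\le p\le\infty$ and $q>1$, and let $\lambda>0$. The polygon of any $\mathcal R_{\phi_p}$-chain, traversed backward, is the polygon of the iterates of a regular instance with $\lambda_k\equiv\lambda$.*

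*Proof.* Let the chain be $y_0,\dots,y_N$. Scale $g_j$ to have dual norm one, so that $\langle g_j,y_j-y_{j-1}\rangle=\|y_j-y_{j-1}\|_p=:d_j$. Let $D_j$ be the line through $y_{j-1}$ and $y_j$, and put
$$h_j(y)=\langle g_j,y-y_{j-1}\rangle+\tfrac\eta2\operatorname{dist}(y,D_j).$$
By (2.2), $h_j\le-\frac\eta2|\cdot-y_{j-1}|$ on the polygon up to $y_{j-1}$, and $h_j\ge\eta|\cdot-y_{j-1}|$ on $[y_{j-1},y_j]$.

Let $L\ge1$ be a common Lipschitz constant of the $h_j$. Choose positive numbers $s_N,\dots,s_0$, in this order, such that for $j\geq1$
$$Ls_{j-1}\le\eta s_j/2,\qquad s_j=\lambda q\,(d_j/N_j)^{q-1}\ \text{ with $N_j$ a positive integer}.$$
Define
$$f_0=s_0|\cdot-y_0|,\qquad f_j=\max\{f_{j-1},\ f_{j-1}(y_{j-1})+s_jh_j\},\qquad f=f_N.$$
The function $f_{j-1}$ is $Ls_{j-1}$-Lipschitz. So $f_j$ equals its first term on the polygon up to $y_{j-1}$, and its second term on $[y_{j-1},y_j]$. Thus $f\ge f_{j-1}(y_{j-1})+s_jh_j$, with equality on this segment.

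For $x\in D_j$, the unique minimizer of $s_jh_j+\lambda\|x-\cdot\|_p^q$ is $x-(y_j-y_{j-1})/N_j$. Hence the algorithm goes from $y_j$ to $y_{j-1}$ in $N_j$ uniquely determined steps. Finally $f(y_0)=0$, and (2.1) holds with $s=s_0$ and $\psi=\|\cdot\|_p^q$. □

## 3. Lower bounds.

### 3.1. Simulation of one rule by another.

Two polygons are *$\delta$-close* if they can be traversed simultaneously, from start to end and without backtracking, at mutual distance at most $\delta$. For this notion of closeness, the endpoints, the diameter and the largest distance from the starting point are continuous, and the length is lower semicontinuous.

**Definition 3.1.** A rule $\mathcal R$ *simulates* a rule $\mathcal R'$ on a subspace if, for every $\mathcal R'$-chain and every $\delta>0$, some positive multiple of the polygon of an $\mathcal R$-chain is $\delta$-close to its polygon.

Simulation is transitive. The next lemma shows that it is enough to simulate straight lines.

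**LEMMA 3.2.** *Let $\mathcal R'$ be a rule on a subspace $E$. Suppose that for each $(\nu,w)\in\mathcal R'$ there are $t>0$ and an infinite $\mathcal R$-chain $u_0=0,u_1,\dots$ such that*

(a) *$u_i-itw$ is bounded;*

(b) *the normals $g_i$ are bounded and satisfy $P_Eg_i=\nu$.*

*Then $\mathcal R$ simulates $\mathcal R'$.*

*Proof.* Let $y_0,\dots,y_N$ be an $\mathcal R'$-chain with normals $\nu_k$, and let $\Lambda$ be large. All constants below are independent of $\Lambda$. We build, by induction on $k$, an $\mathcal R$-chain whose polygon is $O(1)$-close to that of $\Lambda y_0,\dots,\Lambda y_k$, and whose last normal $h$ satisfies $h=O(1)$ and $P_Eh=\nu_k$. Division by $\Lambda$ then proves the lemma.

For $k=1$, take the points $\Lambda y_0+u_i$, $i\le\lceil\Lambda/t\rceil$, of the infinite chain attached to $(\nu_1,y_1-y_0)$.

For the induction step, say that $g$ *exposes* a chain if $\langle g,\cdot\rangle$ is strictly larger at its last point than at all its other points. A step $(g,v)\in\mathcal R$ can be appended whenever $g$ exposes the chain, and $g$ then exposes the longer chain. In particular, $h$ exposes the chain already built.

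Let $G=\{g:P_Eg\in[\nu_k,\nu_{k+1}]\}$. Both $\nu_k$ and $\nu_{k+1}$ expose $y_0,\dots,y_k$. Therefore $G$ stays away from $0$. Moreover, if $y$ is the last point of the chain already built and $y'$ is any of its points, then
$$\langle g,y'-y\rangle\le O(1)\qquad\text{for } g\in G,\ g=O(1). \tag{3.1}$$
This remains true after appending $O(1)$ steps of size $O(1)$.

Let $U$ be the convex set of the rule $\mathcal R$, and let $v_*$ maximize $\langle\nu_{k+1},\cdot\rangle$ on $U\cap E$. Since $0$ is interior to $U$, there is an outer normal $g_*$ to $U$ at $v_*$ with $P_Eg_*=\nu_{k+1}$.

We first turn the normal from $h$ to $g_*$. Divide the segment $[h,g_*]\subset G$ into equal parts by points $h=h_0,\dots,h_J=g_*$, and let $v_j$ maximize $\langle h_j,\cdot\rangle$ on $U$. We have $\langle h_j,v_j\rangle\ge c$ for a constant $c>0$. Hence $\langle h_{j+1},v_j\rangle\ge c/2$ if $J$ is a large constant. For $j=0,\dots,J-1$, repeat the step $(h_j,v_j)$ until $h_{j+1}$ exposes the chain. By (3.1), this takes $O(1)$ steps.

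Now consider the infinite chain attached to $(\nu_{k+1},y_{k+1}-y_k)$. Its normals satisfy $\langle g_i,v_*\rangle=\langle\nu_{k+1},v_*\rangle>0$. By (3.1), all of them expose our chain after $O(1)$ repetitions of the step $(g_*,v_*)$. If $y$ is the point then reached, append $y+u_i$ for $1\le i\le\lceil\Lambda/t\rceil$. The result is a chain because $\langle g_i,u_{i-1}\rangle\ge0$, and it has the required properties. □

### 3.2. Nonquadratic kernels.

In this subsection, $\phi$ is either $\phi_\infty$ or a nonquadratic kernel satisfying Assumption 2(i). The constants $c,C>0$ depend only on $\phi$. We call $\phi$ *eventually affine* if it is finite and affine on some half-line $[t_0,\infty)$.

We split the coordinates into two groups. The first produces a prescribed average motion. The second provides the strict inequalities required of a chain.

#### 3.2.1. Steering.

The following lemma is the only place where we use that $\phi$ is not quadratic. It gives steps in all directions, although their normals all have the same projection on a large subspace.

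**LEMMA 3.3.** *For each $m\ge2$ there are $r\le m+\sqrt{2m}+2$, an $m$-dimensional subspace $E\subset\mathbb R^r$, and numbers $1\le B\le Cm^2$ and $\epsilon\ge1/B$ with the following property. For each unit vector $\nu\in E$ there is a finite family of pairs $(g,v)$ such that*
$$g\in\partial\psi(v),\qquad P_Eg=\epsilon\nu,\qquad |g|,|v|\le B,$$
*and the convex hull of the vectors $v$ contains the ball of radius $1/B$ about $0$. If $\phi$ is eventually affine, one can take $r=m+2$.*

*Proof.* Suppose first that $\phi$ has constant slope $A>0$ on $[t_0,\infty)$, with $t_0\geq 0$. Let $r=m+2$, and define $\beta^1,\dots,\beta^r\in\mathbb R^r$ by $\beta^i_j=\cos(\pi(i-j)/r)$. These vectors span a plane. Let $E$ be its orthogonal complement, and let $\epsilon=A(1-\cos(\pi/r))/2$.

For each $i$ and each sign, put
$$g=(\pm A-\epsilon\nu_i)\beta^i+\epsilon\nu .$$
Then $g_i=\pm A$, and $|g_j|\le A$ for $j\ne i$. Take $v_i=\pm(rt_0+1)$. For $j\ne i$, take $v_j\in[-t_0,t_0]$ with $g_j\in\partial\phi(v_j)$. Given a unit vector $e$, choose $i$ maximizing $|e_i|$, and the sign of $e_i$. Then $\langle v,e\rangle\ge|e_i|\ge r^{-1/2}$, which proves the lemma in this case.

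Suppose now that $\phi$ is not eventually affine. Let $(-A,A)$, with $0<A\le\infty$, be the interior of the domain of $\phi^*$. On this interval, let $\tau(y)$ be the midpoint of $\partial\phi^*(y)$. Then $\tau$ is odd and nondecreasing, and $y\in\partial\phi(\tau(y))$.

We claim that there are $a,b$ such that $\tau$ is differentiable at $a$, $b$ and $(a+b)/2$, and
$$\Delta:=\tau(a)+\tau(b)-2\tau\big(\tfrac{a+b}2\big)\ne0 .$$
The differentiability requirement holds for almost every pair $(a,b)$. If $\Delta$ vanished for all these pairs, limits from the right would show that $\tau(\cdot+)$ satisfies Jensen's equation. Being monotone, it would be affine, so that $\tau(y)=\kappa y$ with $\kappa\ge0$. Then $\phi^*(y)=\kappa y^2/2$ on $(-A,A)$. If $A<\infty$, this makes $\phi$ eventually affine. If $A=\infty$, it makes $\phi$ quadratic, or infinite away from $0$. All these cases are excluded, and the claim follows. By monotonicity, $\Delta\neq0$ also gives $\tau(a)\ne\tau(b)$.

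Take a simple graph with $m$ edges and $k\le\sqrt{2m}+2$ vertices. Index the coordinates of $\mathbb R^r$, $r=m+k$, by its vertices and edges. Let
$$F=\{\beta\in\mathbb R^r:\beta_{ij}=(\beta_i+\beta_j)/2\text{ for every edge }ij\},\qquad E=F^\perp .$$
For a set $S$ of vertices, let $\beta^S\in F$ equal $b$ on $S$ and $a$ on the other vertices. Put $v^S=\tau(\beta^S)$, with $\tau$ applied to each coordinate. In terms of the basis vectors $e_i$ and $e_{ij}$,
$$v^{\{i,j\}}-v^{\{i\}}-v^{\{j\}}+v^\emptyset=\Delta e_{ij}\qquad\text{for each edge }ij,$$
$$v^{\{i\}}-v^\emptyset=(\tau(b)-\tau(a))e_i+\big(\tau(\tfrac{a+b}2)-\tau(a)\big)\sum_{j\sim i}e_{ij}.$$
So each basis vector is a linear combination of the $v^S$ whose coefficients have absolute sum at most $Cm$. Hence $\operatorname{conv}\{\pm v^S\}$ contains the ball of radius $c/m^2$.

Finally, take the pairs $g=\pm\beta^S+\epsilon\nu$ and $v=\tau(g)$. For small $\epsilon$, differentiability gives $|v\mp v^S|\le C\epsilon$. If $\epsilon$ is a small constant times $m^{-2}$, a comparison of support functions shows that the hull of the vectors $v$ contains the ball of radius $c/(2m^2)$. □

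#### 3.2.2. A periodic clock.

Let $d_j$, $j\in\mathbb Z/8\mathbb Z$, be the nonzero vectors of $\{0,\pm1\}^2$ in counterclockwise order. Put $d^l_i=d_{\lfloor i/100^l\rfloor}$. For fixed $l$, the steps $d^l_i$ go around an octagon, with $100^l$ steps on each side. Let $W_l=(4/5)^l$.

**LEMMA 3.4.** *For all integers $s\ge1$ and $i>u\ge1$,*
$$\sum_{l=0}^{s-1}W_l\sum_{j=i-u}^{i-1}\langle d^l_i,d^l_j\rangle+W_su\ \ge\ \frac17 .$$

*Proof.* Denote the inner sum by $I_l$, and put $I_s=u$. Fix $l<s$ and let $a=|d_i^l|^2\in\{1,2\}$. Read backward from $j=i-1$, the terms of $I_l$ begin with a possibly empty run of terms equal to $a$. They continue periodically in blocks of $100^l$ equal terms, with values
$$1,\ 0,\ -1,\ -a,\ -1,\ 0,\ 1,\ a .$$
The partial sums of this list are $1,1,0,-a,-a-1,-a-1,-a,0$. Therefore
$$I_l\ge-\tfrac35u,\qquad I_l\ge-3\cdot100^l,\qquad\text{and}\quad I_l\ge u\ \text{ if }u\le100^l .$$

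Let $l\leq s$ be the least index with $u\le100^l$, or $l=s$ if there is none. The levels $l,\dots,s$ contribute at least $W_lu$. This settles the case $l=0$.

If $l\geq1$, then $u>100^{l-1}$. Level $l-1$ contributes at least $-\frac34W_lu$. For $e\ge1$, level $l-1-e$ contributes at least $-\frac{15}4\,80^{-e}W_lu$. The total is at least
$$\Big(1-\frac34-\frac{15}{4\cdot79}\Big)W_lu\ \ge\ \frac15W_lu\ \ge\ \frac4{25}>\frac17.\qquad\square$$

**PROPOSITION 3.5.** *For large $n$, the rule $\mathcal R_\phi$ on $\mathbb R^n$ simulates $\mathcal A(50)$ on a subspace of dimension $m\ge n-C\sqrt n$. If $\phi$ is eventually affine, one can take $m\ge n-C\log n$.*

*Proof.* Given $m$, take $r,E,B,\epsilon$ from Lemma 3.3. Choose $s=O(\log m)$ with $W_s\le10^{-4}B^{-6}$. We work in $\mathbb R^r\times(\mathbb R^2)^s$, and give zero steps and normals to any remaining coordinates. The requirement $r+2s\le n$ allows the stated values of $m$.

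We verify the hypothesis of Lemma 3.2. Let $(\nu,w)\in\mathcal A(50)$ on $E$. We may scale so that $|\nu|=1$ and $|w|=1/(2B)$. Then $\langle\nu,w\rangle\ge1/(100B)$.

*The first $r$ coordinates.* We select pairs $(g_i,v_i)$, $i\ge1$, from the family of Lemma 3.3 so that the errors $z_i=v_1+\dots+v_i-iw$ stay bounded. Starting from $z_0=0$, choose $v_i$ with $\langle v_i,z_{i-1}\rangle\le-|z_{i-1}|/B$. Then
$$|z_i|^2\le|z_{i-1}|^2-|z_{i-1}|/B+4B^2 .$$
So $|z_i|\le|z_{i-1}|$ if $|z_{i-1}|\ge4B^3$, and always $|z_i|\le|z_{i-1}|+2B$. Hence $|z_i|\le6B^3$. Since $P_Eg_i=\epsilon\nu$, we obtain, for $1\le u<i$,
$$\Big\langle g_i,\sum_{j=i-u}^{i-1}v_j\Big\rangle=\epsilon u\langle\nu,w\rangle+\langle g_i,z_{i-1}-z_{i-u-1}\rangle\ \ge\ 100B^4W_su-12B^4. \tag{3.2}$$

*The clock coordinates.* The graph of $\partial\phi$ is connected, and the product of the two coordinates is unbounded on it. So there are $t_l,\sigma_l>0$ with
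$$\sigma_l\in\partial\phi(t_l),\qquad t_l\sigma_l=100B^4W_l .$$
Define the full steps and normals by
$$V_i=(v_i,\ t_0d^0_i,\dots,t_{s-1}d_i^{s-1}),\qquad G_i=(g_i,\ \sigma_0d_i^0,\dots,\sigma_{s-1}d_i^{s-1}).$$
The entries of $d_i^l$ are $0$ or $\pm1$, and $\phi$ is even. Thus $G_i\in\partial\psi(V_i)$ and $\langle G_i,V_i\rangle>0$. By (3.2) and Lemma 3.4,
$$\Big\langle G_i,\sum_{j=i-u}^{i-1}V_j\Big\rangle\ge\frac{100}7B^4-12B^4>0\qquad(1\le u<i).$$
Hence the partial sums $V_1+\dots+V_i$ form an infinite $\mathcal R_\phi$-chain. Their clock coordinates are periodic, so they stay at bounded distance from $iw$. The normals $G_i/\epsilon$ are bounded and project to $\nu$. Lemma 3.2 applies. □

### 3.3. Widening the angle.

**LEMMA 3.6.** *Let $M\ge10$ be an integer.*

(a) *For $d\geq 1$, the rule $\mathcal A(5M)$ on $\mathbb R^{d+1}$ simulates $\mathcal A(M^2)$ on $\mathbb R^d$.*

(b) *Some planar $\mathcal A(5M)$-chain has length at least $M^2/2$ times its diameter.*

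(c) *Some planar $\mathcal A(5M)$-chain $y_0,\dots,y_M$ satisfies $|y_1-y_0|=(4/3)^{M-1}|y_M-y_0|$.*

*Proof.* Consider the planar points
$$p(l,z)=\Big(\frac{2l-z^2}{2M},\ z\Big),\qquad l=0,1,2,\dots,\quad z\in\{0,\dots,M\}.$$
Visit them in sweeps of constant $l$, with $z$ increasing for even $l$ and decreasing for odd $l$. Give the step arriving at $p(l,z)$ the normal $g=(1,z/M)$. Then
$$2M\langle g,p(l',z')\rangle-z^2=2l'-(z'-z)^2 .$$
At the arrival point, this quantity is $2l$. For a step within a sweep, it is $2l-1$ at the departure point and at most $2l-2$ at all earlier points. For a step between sweeps, it is $2l-2$ at the departure point and at most $2l-3$ at all earlier points. So the inequalities of Definition 2.2 hold.

We have $|g|\le\sqrt2$. A step within a sweep has length at most $\sqrt2$, and its product with $g$ is $1/(2M)$. A step between sweeps equals $(1/M,0)$. We therefore have an infinite $\mathcal A(5M)$-chain. Its first $M^2$ sweeps have length at least $M^3$ and diameter at most $2M$, which proves (b).

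For (a), scale a given pair of $\mathcal A(M^2)$ to the form $(\nu,\nu+w)$, with $|\nu|=1$, $w\perp\nu$ and $|w|\le M^2$. Embed the planar chain and its normals in $\mathbb R^d\times\mathbb R$ by $(h,z)\mapsto(h\nu,z)$. Add $(w/M^2,0)$ to every step within a sweep. This changes no product with a normal. The modified steps have length at most $\sqrt3$, and $2\sqrt6\,M\le5M$, so we still have an $\mathcal A(5M)$-chain. Its steps are periodic, with displacement $\frac2M(\nu+w,0)$ per period. Lemma 3.2 gives (a).

For (c), put $\alpha=1/M$, $y_0=0$ and $y_k=(3/4)^k(\cos k\alpha,\sin k\alpha)$ for $1\le k\le M$. Take $g_1=y_1$ and, for $k\ge2$,
$$g_k=\big(-\sin((k-2)\alpha),\ \cos((k-2)\alpha)\big).$$
Then $\langle g_k,y_j\rangle\le0<\langle g_k,y_{k-1}\rangle$ for $j\le k-2$. Moreover,
$$\langle g_k,y_k-y_{k-1}\rangle=(3/4)^{k-1}\sin\alpha\,\big(\tfrac32\cos\alpha-1\big)\ge\tfrac25\alpha\,(3/4)^{k-1}\ge\frac{|y_k-y_{k-1}|}{5M}.\qquad\square$$

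### 3.4. Main results.

**THEOREM 3.7.** *Let $\Psi$ satisfy Assumptions 2 with a nonquadratic kernel $\phi$. There is $C=C(\phi)$ such that the following holds for all large $n$, with $\mu=n-C\sqrt n$. There are two regular instances on $\mathbb R^n$, with strongly convex objectives, that satisfy respectively*
$$\sum_k|x^{k+1}-x^k|\ \ge\ 2^{2^{\mu}}\operatorname{diam}\{x^k\}, \tag{3.3}$$
$$\max_k|x^k-x^*|\ \ge\ 2^{2^{2^{\mu}}}\,|x^1-x^*|. \tag{3.4}$$
*If $\phi$ satisfies Assumption 2(ii), or is convex and eventually affine, one can take $\mu=n-C\log n$.*

*Proof.* Let $\mathcal R=\mathcal R_{\phi_1}$ in case (ii), and $\mathcal R=\mathcal R_\phi$ otherwise. Note that $\phi_1$ is eventually affine. By Proposition 3.5, $\mathcal R$ simulates $\mathcal A(25\cdot2)$ in dimension $m$.

For an integer $T\ge2$, Lemma 3.6(a) with $M=5T$ passes from $\mathcal A(25T)$ to $\mathcal A(25T^2)$ at the cost of one dimension. After $m-2$ applications, $\mathcal R$ simulates $\mathcal A(25T)$ on a plane, with $T=2^{2^{m-2}}$.

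With $M=5T$, the chains of Lemma 3.6(b) and (c) give ratios at least $M^2/2>T$ and $(4/3)^{M-1}>2^T$. These ratios are invariant under dilation, and the strict inequalities persist for sufficiently close polygons. So one $\mathcal R$-chain has length greater than $T$ times its diameter. Another has a point more than $2^T$ times farther from its first point than its last point is. Lemma 2.3 turns them into the required instances, for any $\mu\le m-2$. □

**THEOREM 3.8.** *Let $\Psi(x,y)=\|x-y\|_p^q$ with $p\in[1,\infty]\setminus\{2\}$ and $q>1$, and let $\lambda>0$. For all large $n$, each of (3.3) and (3.4) holds for a regular instance with $\lambda_k\equiv\lambda$. Here $\mu=n-C(p)\sqrt n$, and one can take $\mu=n-C\log n$ if $p=1$.*

*Proof.* Apply the preceding construction to $\mathcal R_{\phi_p}$, and use Lemma 2.4 in place of Lemma 2.3. □

## 4. Upper bounds.

We begin with an inequality for arbitrary finite sequences. Let $\operatorname{dist}_1$ denote the $\ell_1$ distance.

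**LEMMA 4.1.** *If $y_0,\dots,y_N\in\mathbb R^n$ has $\ell_1$ length at most $L>0$ and $\ell_1$ diameter at most $D$, then*
$$\sum_{k=1}^N\operatorname{dist}_1\big(y_k,\operatorname{conv}\{y_0,\dots,y_{k-1}\}\big)\le8nL\Big(\frac D{8nL}\Big)^{2^{-n}}.$$

*Proof.* A *slice* is a subset $Q$ of $[-1,1]^n$ obtained by fixing some coordinates. Put
$$\tilde u_k(g)=\max_{j<k}\langle g,y_j-y_k\rangle,\qquad u_k=(\tilde u_k)_+,\qquad u_0=0,\qquad a_k(Q)=\big(-\min_Q\tilde u_k\big)_+ .$$
Then $\tilde u_k=u_{k-1}-\langle\cdot,y_k-y_{k-1}\rangle$. Let $A_d$ be the supremum of $\sum_ka_k(Q)$ over slices of dimension $d$. By the minimax theorem, $A_n$ is the sum to be bounded. We have $A_d\le L$ because $u_{k-1}\geq0$, and $A_0\le D$ by telescoping.

Fix a slice $Q$ of dimension $d\ge1$, and $0<\alpha\le1$. For a continuous convex function $u$ on $Q$, put
$$\omega(u)=\min_{\|g-g'\|_\infty\ge\alpha}\max\{u(g),u(g')\},\qquad\Phi(u)=\omega(u)-\min u\ \geq 0,$$
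where all minima are over $Q$. We claim that
$$\Phi(u+\langle\cdot,v\rangle)\le\Phi(u)+\alpha\|v\|_1. \tag{4.1}$$
Let $g_0$ minimize $u'=u+\langle\cdot,v\rangle$. The set $S=\{u\le\omega(u)\}$ contains two points at $\ell_\infty$ distance at least $\alpha$. On $S$,
$$u'(g)-u'(g_0)\le\Phi(u)+\|g-g_0\|_\infty\|v\|_1 .$$
If $S$ lies within distance $\alpha$ of $g_0$, those two points give (4.1). Otherwise, take $g\in S$ farther away. By convexity, $g_0$ and the point of $[g_0,g]$ at distance $\alpha$ from $g_0$ give (4.1).

Put $b_k=(-\omega(\tilde u_k))_+$. Then $\Phi(u_k)=\Phi(\tilde u_k)+b_k-a_k(Q)$. Summing and using (4.1), we get
$$\sum_ka_k(Q)\le\alpha L+\sum_kb_k .$$
If $b_k>0$, then $\tilde u_k\le-b_k$ on a segment along which some free coordinate varies by at least $\alpha$. Hence
$$\alpha b_k\le\sum_{i\text{ free}}\int_{-1}^1a_k(Q\cap\{g_i=t\})\,dt .$$
It follows that $A_d\le\alpha L+2nA_{d-1}/\alpha$. This also holds for $\alpha>1$, since $A_d\le L$. Minimizing over $\alpha$ gives $A_d/(8nL)\le(A_{d-1}/(8nL))^{1/2}$, and the lemma follows by induction. □

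**THEOREM 4.2.** *Let $f$ satisfy Assumptions 1. Let $\Psi$ satisfy Assumptions 2 with a convex kernel, or let $\Psi=\|x-y\|_p^q$ with $1\le p\le\infty$ and $q>1$. Then every sequence (1.1) and every minimizer $x^*$ satisfy*
$$\sum_k|x^{k+1}-x^k|\le(8n^2)^{2^n}\operatorname{diam}\{x^k\},\qquad|x^k-x^*|\le\exp\big((16n^2)^{2^n}\big)\,|x^1-x^*| .$$

*Proof.* For a convex kernel, $\phi(\|v\|_\infty)\le\psi(v)\le\phi(\|v\|_1)$. So $\Psi(x,y)\le\Psi(x,z)$ implies $\|x-y\|_1\le n\|x-z\|_1$. The same implication holds for $\|x-y\|_p^q$.

Translate so that $x^*=0$. We may assume that the sequence is not constant, so $x^1\ne0$. Let $y_0,\dots,y_N=x^1$ be a nonconstant initial part of it, in reverse order. The values $f(x^k)$ are nonincreasing. Thus any $z\in\operatorname{conv}\{0,y_0,\dots,y_{k-1}\}$ has $f(z)\le f(y_{k-1})$, and (1.1) forces $\Psi(y_k,y_{k-1})\le\Psi(y_k,z)$. Therefore
$$\|y_k-y_{k-1}\|_1\le n\operatorname{dist}_1\big(y_k,\operatorname{conv}\{0,y_0,\dots,y_{k-1}\}\big). \tag{4.2}$$
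If $L$ and $D$ are the $\ell_1$ length and diameter, Lemma 4.1 gives $8nL\le(8n^2)^{2^n}D$. This implies the first estimate.

For the second, put
$$R_k=\max_{j\ge k}\|y_j\|_1,\qquad z_k=\frac{y_k}{R_k},\qquad t_k=\frac{\|y_k-y_{k-1}\|_1}{R_k},\qquad S=\sum_kt_k .$$
We have $R_k\le R_{k-1}\le(1+t_k)R_k$. Hence $R_0\le e^SR_N$ and $\|z_k-z_{k-1}\|_1\le2t_k$. For $j<k$, the point $R_kz_j$ lies in $[0,y_j]$. So (4.2) gives
$$\operatorname{dist}_1(z_k,\operatorname{conv}\{z_0,\dots,z_{k-1}\})\ge t_k/n .$$
Lemma 4.1 with $L=2S$ and $D=2$ yields $8nS\le(16n^2)^{2^n}$. Since $|y_0|\le\sqrt n\,e^S|x^1|$, the second estimate follows. □

**COROLLARY 4.3.** *Let $\Psi$ satisfy Assumptions 2 with a convex kernel. Let $\mathcal L_n$ and $\mathcal E_n$ be the best constants in the two estimates of Theorem 4.2, over all objectives satisfying Assumptions 1 and all positive relaxation parameters. If $\phi$ is quadratic, then $\mathcal L_n\le n^{O(n)}$ and $\mathcal E_n=1$. Otherwise,*
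$$\log_2\log_2\mathcal L_n=n+O(\sqrt n),\qquad\log_2\log_2\log_2\mathcal E_n=n+O(\sqrt n).$$
*For $\Psi_2$, both error terms are $O(\log n)$.*

*Proof.* Combine (1.2) with Theorems 3.7 and 4.2. □

## 5. Conclusion.

On convex objectives, the convergence results of [3] admit quantitative forms for every convex kernel in Assumptions 2. Unless the kernel is quadratic, the best constants are doubly exponential in the dimension for the length, and triply exponential for the distance to the minimizer. Assuming strong convexity and subdifferential domination does not improve these orders. The lower bounds also hold for the logarithmic regularization, for which we have not proved an upper bound.

These are worst-case statements about the exact algorithm. The examples do not control the conditioning of $f$, the number of iterations or, in Theorem 3.7, the range of the relaxation parameters. They give no bound on the running time of the bundle implementation of [3].
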